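\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\be}{\mathbf{e}}

\title{A Finite Population Stabilizes Long Traveling Waves in Spatial Replicator Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the stability of periodic traveling waves in the finite and infinite population spatial replicator equations for rock-paper-scissors with bias $a$. Simulations by Griffin, Mummah and deForest suggested that a finite population destroys such waves. We prove that for long waves and $-1<a<-2/3$ the effect is reversed. In this range, and for every sufficiently large wavelength, the finite population model has a wave that is spectrally stable on the line. This wave is nonlinearly stable, up to translation and scaling, on every circle that holds a whole number of wavelengths. In the infinite population model with $-1\le a<0$, every wave on the branch born at the Hopf bifurcation is unstable on the line and on all sufficiently long such circles, whatever its amplitude.
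\end{abstract}

\section{Introduction}
There are two standard ways to add diffusion to the replicator dynamic \cite{HS98}. Vickers \cite{V89} lets the strategy proportions $\bu=\langle u_1,\dots,u_n\rangle$ diffuse:
\begin{equation}
\frac{\partial u_i}{\partial t}=u_i\left(\be_i^T\bA\bu-\bu^T\bA\bu\right)+D\frac{\partial^2u_i}{\partial x^2}.
\label{eq:inf}
\end{equation}
Durrett and Levin \cite{DL94} and, for a general payoff matrix $\bA$, Griffin, Mummah and deForest \cite{GMD21} let the population sizes $U_i$ diffuse:
\begin{equation}
\frac{\partial U_i}{\partial t}=U_i\,\be_i^T\bA\bu+D\frac{\partial^2U_i}{\partial x^2},\qquad \bu=\frac{U}{M},\quad M=\sum_jU_j.
\label{eq:fin}
\end{equation}
As in \cite{GMD21}, we call \eqref{eq:inf} the \emph{infinite population} model and \eqref{eq:fin} the \emph{finite population} model. The proportions in \eqref{eq:fin} obey \eqref{eq:inf} with the extra term $2D(\partial_xM/M)\partial_xu_i$.

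The two models are compared in \cite{GMD21} for rock-paper-scissors (RPS), where a win pays $1+a$ and a loss pays $-1$. For $a<0$ the authors find traveling waves of \eqref{eq:inf} through a Hopf bifurcation. In a simulation with $a=-\frac45$ and $D=\frac1{12}$, a wave persists under \eqref{eq:inf} and breaks down under \eqref{eq:fin}. They conclude that a finite population destroys the wave. Later work obtains waves in other games, with two strategies \cite{G23}, higher order interactions \cite{GFW24} or longer cycles \cite{VG26}. The stability of the waves as solutions of the partial differential equations is examined there only by simulation.

The same gap exists for the May--Leonard form of spatial RPS \cite{RMF07,PR17,PR19}. A long wave is a chain of invasion fronts. Each front moves into an unstable state and is therefore unstable by itself. Hasan, Osinga, Postlethwaite and Rucklidge \cite{HOPR21} found numerically that the chain can nevertheless be stable. We know of no proof of this phenomenon in any RPS reaction-diffusion system.

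In this paper we prove it for \eqref{eq:fin}, and we show that it fails for the waves of \eqref{eq:inf} found in \cite{GMD21}. Specifically:
\begin{enumerate}
\item[(i)] For $-1<a<-\frac23$, a range that contains $a=-\frac45$, the finite population model has a traveling wave of every sufficiently large wavelength that is spectrally stable on the line. It is nonlinearly stable on every circle holding a whole number of wavelengths.
\item[(ii)] For $-1\le a<0$, the Hopf branch of the infinite population model is unstable to long wave modulations at every amplitude.
\end{enumerate}
Thus, for $-1<a<-\frac23$ and a given large wavelength, on a long enough circle it is the finite population wave that survives. This is consistent with the simulation in \cite{GMD21}, which uses a single short wave, but the general conclusion drawn from that simulation does not hold. Appendix~\ref{sec:app} describes the earlier ideas on which the proofs draw.

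\section{Model}
Throughout, indices are taken modulo $3$ and
\[
\bA=\begin{bmatrix}0&-1&1+a\\1+a&0&-1\\-1&1+a&0\end{bmatrix},\qquad \be_i^T\bA\bu=(1+a)u_{i-1}-u_{i+1}.
\]
Equation \eqref{eq:fin} is invariant under translation and under multiplication of $U$ by a positive constant. A \emph{traveling wave} of \eqref{eq:fin} with wavelength $\Lambda$ is a solution
\[
U(x,t)=e^{-\Gamma t}V(x-ct),
\]
where $V$ has positive components and minimal period $\Lambda$. Its proportions $\bu$ travel with constant shape and amplitude. The rate $\Gamma$ has no effect on them: adding $\Gamma$ to every entry of $\bA$ multiplies $U$ by $e^{\Gamma t}$ and gives the same wave in a population of constant total size per wavelength.

In the variables $z=x-ct$ and $e^{\Gamma t}U$, the wave is an equilibrium, and the linearization about it has $\Lambda$-periodic coefficients. We call $\lambda$ a \emph{$\theta$-eigenvalue} if it has an eigenfunction with $\Psi(z+\Lambda)=e^{i\theta}\Psi(z)$. The spectrum on $L^2(\mathbb R)$ is the union of the $\theta$-eigenvalues over $\theta\in(-\pi,\pi]$. The spectrum on a circle of length $N\Lambda$ comes from those $\theta$ with $e^{iN\theta}=1$. We use the same terms for \eqref{eq:inf}, with perturbations tangent to the simplex.

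\begin{theorem}\label{thm:fin}
Let $-1<a<-\frac23$ and $b=1+a$. There is $\Lambda_0=\Lambda_0(a)$ such that, for all $D>0$ and $\Lambda\ge\Lambda_0\sqrt D$, equation \eqref{eq:fin} has a traveling wave of wavelength $\Lambda$ with the following properties.
\begin{enumerate}
\item[(a)] $V_i(z+\Lambda/3)=V_{i+1}(z)$, and each proportion exceeds $\frac9{10}$ on an interval of length $\Lambda/3-O(\sqrt D)$. Moreover,
\[
c=2\sqrt{bD}+\frac{6D\log(1/b)}{\Lambda}+O\Big(\frac{D^{3/2}}{\Lambda^{2}}\Big),\qquad
\Gamma=\frac{6\sqrt{bD}\log(1/b)}{\Lambda}+O\Big(\frac{D}{\Lambda^{2}}\Big).
\]
\item[(b)] The spectrum on $L^2(\mathbb R)$ lies in $\{\re\lambda<0\}\cup\{0\}$. Zero is a $\theta$-eigenvalue only for $\theta=0$, where it has algebraic multiplicity two and eigenfunctions $V$ and $V'$. Near zero the spectrum consists of two analytic curves
\[
\lambda_j(\theta)=i\alpha_j\theta-D_j\theta^2+O(\theta^3),\qquad \alpha_j\in\mathbb R,\quad D_j>0.
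\]
\item[(c)] For every integer $N\ge1$ there is $\eta>0$ with the following property on the circle of length $N\Lambda$. If $U(\cdot,0)$ is close enough to $V$ in $H^1$, then $e^{\Gamma t}U(\cdot+ct,t)$ stays close to $V$ for all $t\ge0$, and
\[
\big\|e^{\Gamma t}U(\cdot+ct,t)-m\,V(\cdot+x_0)\big\|_{H^1}=O(e^{-\eta t})
\]
for some $m$ near $1$ and $x_0$ near $0$.
\end{enumerate}
\end{theorem}

To describe the waves of \eqref{eq:inf}, let
\[
R_i(\bu)=u_iw_i,\qquad w_i=u_{i+1}-u_{i-1}.
\]
The flow $\bu'=R(\bu)$ is unbiased RPS run backward. It conserves $H=u_1u_2u_3$, and each level $H\in(0,\frac1{27})$ is a periodic orbit $\bu^H$ with some period $T(H)$. An elementary identity (Section~\ref{sec:infwaves}) shows that for $-1\le a<0$,
\begin{equation}
\bu^H\Big(\sqrt{\tfrac{|a|}{2D}}\,(x-\tilde ct)\Big),\qquad \tilde c=(2+a)\sqrt{\tfrac{D}{2|a|}},
\label{eq:hopf}
\end{equation}
solves \eqref{eq:inf}. The speed $\tilde c$ is the one at which \cite{GMD21} locate their Hopf bifurcation, and these waves shrink to the Nash equilibrium as $H\to\frac1{27}$. We call \eqref{eq:hopf} the \emph{Hopf branch}. It contains one wave of each wavelength $\Lambda>2\pi\sqrt{6D/|a|}$.

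\begin{theorem}\label{thm:inf}
Let $-1\le a<0$ and $D>0$. Every wave on the Hopf branch has a curve of $\theta$-eigenvalues
\[
\lambda(\theta)=D_0\theta^2+O(\theta^3),\qquad D_0>0.
\]
It is therefore spectrally unstable on the line. It is orbitally unstable on the circle of length $N\Lambda$ for all sufficiently large $N$.
\end{theorem}

\section{Derivation of the Long Wave Limit}
Assume $-1<a<-\frac23$. Replace $t$ by $bt$ and $x$ by $x\sqrt{b/D}$. Then \eqref{eq:fin} becomes $U_t=U_{xx}+F(U)$, where
\[
F_i(U)=U_iP_i(U),\qquad P_i(U)=\frac{U_{i-1}-dU_{i+1}}{M},\qquad d=\frac1b>3.
\]
The map $F$ is homogeneous of degree one and commutes with the cyclic shift $(\Pi U)_i=U_{i+1}$. Write the rescaled wavelength as $3\ell$, and put $L=\ell/2$ and $\kappa=\ell^{-1}\log d$. Suppose that $W$ is positive and
\begin{equation}
W''+\tilde sW'+\gamma W+F(W)=0,\qquad W(z+\ell)=d\,\Pi W(z).
\label{eq:W}
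\end{equation}
By homogeneity, $V=e^{-\kappa z}W$ is then a $3\ell$-periodic wave profile with
\begin{equation}
c=\tilde s+2\kappa,\qquad \Gamma=\gamma+\tilde s\kappa+\kappa^2.
\label{eq:cG}
\end{equation}
It suffices to solve \eqref{eq:W} on the cell $[-L,L]$, with the case $\rho=1$ of the boundary conditions
\begin{equation}
\Phi(L)=\rho d\,\Pi\Phi(-L),\qquad \Phi'(L)=\rho d\,\Pi\Phi'(-L).
\label{eq:BC}
\end{equation}
Other values of $\rho$ will appear in the eigenvalue problem.

We always take $\ell$ large. Constants $C,\delta>0$ depend only on $d$ and may change from line to line. We write $X\asymp Y$ if $\delta Y\le X\le CY$, and we call a quantity \emph{polynomially bounded} if it is $O(\ell^C)$. We put $\epsilon=e^{-\delta\ell}$, so that $\ell^C\epsilon$ and $\epsilon^{1/4}$ are again $O(\epsilon)$.

\subsection{One Front}
In the cell, species $2$ invades species $1$ while species $3$ is rare. When $U_3=0$ we have $F_1=-dF_2$, so $U_2+U_1/d$ obeys the heat equation. This suggests the approximation
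\[
W^0=\langle d(1-p),\;p,\;\zeta/d\rangle,\qquad p''+sp'+f(p)=0,\qquad \zeta''+s\zeta'+g(p)\zeta=0.
\]
Here, with $M_0=p+d(1-p)$,
\[
f(p)=\frac{dp(1-p)}{M_0}=p-\frac{p^2}{M_0},\qquad g(p)=\frac{p-d^2(1-p)}{M_0}
\]
are the values of $F_2$ and $P_3$ at $\langle d(1-p),p,0\rangle$. Note that
\[
f'(0)=g(1)=1,\qquad f'(1)=g(0)=-d,\qquad g'=d(1+d)/M_0^2>0.
\]
Let $\mu>0$ and $-\hat\mu=-\mu-s$ be the roots of $\nu^2+s\nu=d$. For $0<s\le2$,
\begin{equation}
\mu\ge\sqrt{1+d}-1>1.
\label{eq:mu}
\end{equation}
This inequality is the reason for the hypothesis $a<-\frac23$.

\begin{lemma}\label{lem:front}
For all large $\ell$ there are $s=2-\pi^2\ell^{-2}+O(\ell^{-3})$ and solutions $p,\zeta$ such that
\begin{align*}
1-p&\asymp-p'\asymp e^{\mu z}&&(z\le0), & p&\asymp-p'\asymp(1+z)e^{-z}&&(0\le z\le L),\\
\zeta&\asymp-\zeta'\asymp e^{-\ell-\hat\mu z}&&(z\ge0), & \zeta&\asymp-\zeta'\asymp(1+|z|)e^{-\ell-z}&&(-L\le z\le0),
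\end{align*}
and $p^{(r)}(L)-\zeta^{(r)}(-L)=O(\epsilon e^{-L})$ for $r=0,1,2$.
\end{lemma}

\begin{proof}
Write $s=2\sqrt{1-k^2}$ with $k\ge0$ small. Since $0<f(p)\le p$ on $(0,1)$, for $k=0$ there is a front from $1$ to $0$ with $p'<0$ \cite{KPP37}. For small $k$, let $p$ be the corresponding branch of the unstable manifold of $(p,p')=(1,0)$, normalized to first reach $\frac12$ at $z=0$. The origin is a sink whose eigenvalues have real part $-s/2$, so $|p|+|p'|\le Ce^{-3z/4}$ for $z\ge0$, uniformly in $k$. Let $\zeta_*$ be the solution of the second equation with $e^{\hat\mu z}\zeta_*\to1$ as $z\to\infty$. Both $p$ and $\zeta_*$ depend continuously on $k$.

The functions $v_1(z)=e^{sz/2}p(z)$ and $v_2(z)=e^{-sz/2}\zeta_*(-z)$ satisfy
\[
v_1''+k^2v_1=e^{sz/2}p^2/M_0,\qquad v_2''+k^2v_2=\big(1-g(p(-z))\big)v_2.
\]
The coefficient on the right of the second equation is $O(e^{-\mu z})$, so Gronwall's inequality gives $|v_2|\le C(1+z)$ for $z\ge0$. Hence both right sides are $O(e^{-z/2})$ for $z\ge0$. By variation of constants,
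\[
v_j=a_j\cos kz+b_j\frac{\sin kz}{k}+O(e^{-z/2}).
\]
The expansion may be differentiated once, and $a_j,b_j$ are continuous in $k\ge0$. For $k=0$, each $v_j$ tends to zero with its derivative at $-\infty$ and is positive and strictly convex. Thus $v_j'>0$ and $b_j>0$. For small $k$ we can therefore write
\[
v_j=A_j\frac{\sin k(z+z_j)}{k}+O(e^{-z/2}),
\]
with $A_j>0$ and $z_j$ continuous in $k\ge0$.

By the intermediate value theorem, choose $k$ with $k(\ell+z_1+z_2)=\pi$. This gives the formula for $s$. Set $\zeta=(A_1/A_2)e^{-s\ell/2}\zeta_*$. Near $z=L$, both $p(z)$ and $\zeta(z-\ell)$ equal
\[
e^{-sz/2}\Big(A_1\frac{\sin k(z+z_1)}{k}+O(e^{-L/2})\Big),
\]
and likewise for their first derivatives. This proves the matching for $r=0,1$. The differential equations give it for $r=2$.

Fix a large constant $z_0$. On $[z_0,L]$ we have $v_j\asymp z$, $|v_j'|\le C$ and $e^{sz/2}\asymp e^z$. This gives the bounds for $p$ on $[z_0,L]$ and for $\zeta$ on $[-L,-z_0]$. The remaining bounds follow from the exponential behavior of $1-p$ at $-\infty$ and of $\zeta_*$ at $+\infty$, together with continuity in $k$, because $p'<0$ and $\zeta_*'<0<\zeta_*$ when $k=0$.
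\end{proof}

\subsection{The Linearized Problem}
On the cell we measure the three components against the weights
\[
\omega_1=e^{\min(z,0)},\qquad\omega_2=e^{-\max(z,0)},\qquad\omega_3=e^{|z|-\ell}.
\]
Let $\|\Phi\|_j$ be the largest value of $|\Phi_i^{(r)}|/\omega_i$ over the cell, all $i$, and $r\le j$. We use $\|\cdot\|_2$ for unknowns and $\|\cdot\|_0$ for right-hand sides. By Lemma~\ref{lem:front}, $\|W^0\|_2\le C\ell$.

Introduce coordinates $(n,\phi,\psi)$ by
\[
\Phi=nW^0+\langle-d\phi,\;\phi,\;\psi/d\rangle.
\]
Equivalently, $n=\Phi_2+\Phi_1/d$, $\phi=(1-p)\Phi_2-p\Phi_1/d$ and $\psi=d\Phi_3-n\zeta$. Give $(n,\phi,\psi)$ the weights $(1,e^{-|z|},e^{|z|-\ell})$. The change of coordinates and its inverse are polynomially bounded, so we use the two systems interchangeably. In the new one, $W^0$ is $(1,0,0)$ and $(W^0)'$ is $(0,p',\zeta')$. Define
\begin{gather*}
\cP=\partial^2+s\partial+f'(p),\qquad \cQ=\partial^2+s\partial+g(p),\\
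\cL_*(n,\phi,\psi)=\big(n''+sn',\;\;\cP\phi+2p'n',\;\;\cQ\psi+g'(p)\zeta\phi+2\zeta'n'\big).
\end{gather*}
For $\frac12\le|\rho|\le2$ and $r=0,1$, define the boundary maps
\begin{align*}
\cJ_r&=\Big(n^{(r)}(L)-\rho n^{(r)}(-L),\;\;e^L\big[\phi^{(r)}(L)-\rho\psi^{(r)}(-L)\big],\;\;e^L\big[\psi^{(r)}(L)+\rho d^3\phi^{(r)}(-L)\big]\Big),\\
\cT&=\big(n(L),\;e^L\phi(L),\;e^L\psi(L)\big).
\end{align*}

\begin{lemma}\label{lem:approx}
The residual $\mathcal R=(W^0)''+s(W^0)'+F(W^0)$ has norm $O(\epsilon)$, and $\partial^2+s\partial+F'(W^0)$ differs from $\cL_*$ by $O(\epsilon)$ in operator norm. The conditions \eqref{eq:BC} are equivalent to $\tilde\cJ_0\Phi=\tilde\cJ_1\Phi=0$, where $\tilde\cJ_r=\cJ_r+O(\epsilon)$ is affine in $\rho$ with real coefficients.
\end{lemma}

\begin{proof}
We have $(F'(W)\Phi)_i=P_i(W)\Phi_i+W_i\nabla P_i(W)\cdot\Phi$. Also $\omega_3\le e^{-L}$, $|W_i^0|\le C\ell\omega_i$ and $\sum W_i^0\ge1$. So we make an error $O(\epsilon)$ if we replace $W_3^0$ by $0$ inside $P_i$ and $\nabla P_i$, and $\Phi_3$ by $0$ in $\nabla P_i\cdot\Phi$. After this replacement the residual vanishes, and the linearization acts on $(0,\phi,\psi)$ as $\cL_*$ does. Since $F'(W)W=F(W)$, the exact linearization sends $nW^0$ to $(n''+sn')W^0+2n'(W^0)'+n\mathcal R$. This proves the first sentence.

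For the boundary conditions, note that $p(L)$ and $p'(L)$ are $O(\ell e^{-L})$. By \eqref{eq:mu}, the values $1-p(-L)$, $p'(-L)$, $\zeta(L)$ and $\zeta'(L)$ are $O(\epsilon e^{-L})$. Multiply the components of $\Phi(L)-\rho d\Pi\Phi(-L)$ by $1/d$, $e^L$ and $de^L$. By the matching in Lemma~\ref{lem:front}, the result is
\[
\cJ_0+\big(0,\;e^Lp(L)\cJ_{0,1},\;0\big)+O(\epsilon),
\]
where $\cJ_{r,1}$ is the first component of $\cJ_r$. The derivative conditions give, in the same way,
\[
\cJ_1+\big(0,\;e^Lp(L)\cJ_{1,1}+e^Lp'(L)\cJ_{0,1},\;0\big)+O(\epsilon).
\]
Polynomially bounded row operations remove the extra terms.
\end{proof}

Fix a constant $K\ge1$, to be specified in Section~\ref{sec:stab}, and let
\[
\Omega=\{\lambda:\ |\lambda|\le K,\ \re\lambda\ge-\ell^{-3}\}.
\]

\begin{lemma}\label{lem:dir}
For $\lambda\in\Omega$ and $\frac12\le|\rho|\le2$, the map $(\cL_*-\lambda,\cJ_0,\cT)$ has a polynomially bounded inverse. The operators $\cP$ and $\cQ$ satisfy the maximum principle on the cell.
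\end{lemma}

\begin{proof}
Prescribing $\cJ_0$ and $\cT$ amounts to prescribing the six values of $n,\phi,\psi$ at $\pm L$. The operator $\cL_*$ is triangular, with polynomially bounded off-diagonal terms. It is therefore enough to solve the Dirichlet problem for each diagonal operator $\mathcal A\in\{\partial^2+s\partial,\cP,\cQ\}$, with its weight $\varpi\in\{1,e^{-|z|},e^{|z|-\ell}\}$. We construct $h$ with
\begin{equation}
\mathcal Ah\le-\varpi,\qquad\delta\varpi\le h\le C\ell^2\varpi.
\label{eq:barrier}
\end{equation}
For the first operator take $h=1+L-z$. Since $\cP p'=0$ and $\cQ\zeta=0$, the functions
\begin{align*}
h_1&=|p'(z)|\Big(1+\int_z^L\frac{e^{-st}}{p'(t)^2}\int_{-\infty}^te^{sy-|y|}|p'(y)|\,dy\,dt\Big),\\
h_2&=\zeta(z)\Big(1+\int_{-L}^z\frac{e^{-st}}{\zeta(t)^2}\int_t^\infty e^{sy+|y|-\ell}\zeta(y)\,dy\,dt\Big)
\end{align*}
satisfy $\cP h_1=-e^{-|z|}$ and $\cQ h_2=-e^{|z|-\ell}$. By Lemma~\ref{lem:front} and \eqref{eq:mu}, the $t$-integrand in $h_1$ is $\asymp e^{(1-\mu)t}$ for $t\le0$ and $\asymp1$ for $t\ge0$. The $t$-integrand in $h_2$ is $\asymp1$ for $t\le0$ and $\asymp e^{(\hat\mu+1)t}$ for $t\ge0$. Hence
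\[
h_1\asymp\begin{cases}Le^{\mu z}+e^{z},&z\le0,\\(1+z)(1+L-z)e^{-z},&z\ge0,\end{cases}\qquad
h_2\asymp e^{-\ell}\begin{cases}(1+|z|)(1+L+z)e^{-z},&z\le0,\\Le^{-\hat\mu z}+e^{z},&z\ge0.\end{cases}
\]
This gives \eqref{eq:barrier}, and with it the maximum principle.

For $\lambda\in\Omega$ we have $(\mathcal A-\re\lambda)h\le-\varpi/2$. Suppose $(\mathcal A-\lambda)(h\xi)=q$, with $\xi$ complex valued. At an interior maximum of $|\xi|$ we have $\re\bar\xi\xi'=0$ and $\re\bar\xi\xi''\le0$. Multiplying the equation by $\bar\xi$ and taking real parts gives $|\xi|\le2|q|/\varpi$ there. So $\sup|h\xi|/\varpi$ is at most $C\ell^2$ times the weighted size of $q$ and of the boundary data. The derivatives are estimated from the equation on unit intervals. Uniqueness implies existence.
\end{proof}

Let $\nu_\pm(\lambda)=-s/2\pm\sqrt{s^2/4+\lambda}$ and $\mu_\pm(\lambda)=\nu_\pm(\lambda+d)$. On $\Omega$,
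\[
\re\nu_+\ge-C\ell^{-3},\qquad\re\nu_-\le-\tfrac32,\qquad\re\mu_+\ge1+\delta,\qquad\re\mu_-\le-2.
\]
The next lemma shows that the remnant of a defeated species does not affect its next invasion.

\begin{lemma}\label{lem:wake}
Let $\lambda\in\Omega$, and let $(n,\phi,\psi)$ be polynomially bounded with $\cJ_0=0$. Suppose that the last two components of $(\cL_*-\lambda)(n,\phi,\psi)$ are $-\sigma p'$ and $-\sigma\zeta'$, where $|\sigma|\le1$. Then the third component of $\cJ_1$ is $(\mu_+-\mu_-)e^L\psi(L)+O(\epsilon)$.
\end{lemma}

\begin{proof}
On $[-L,0]$, both $f'(p)+d$ and $p'$ are $O(e^{\mu z})$. Therefore
\[
(\partial-\mu_+)(\phi'-\mu_-\phi)=O(\ell^Ce^{\mu z}).
\]
Integrating backward from $0$ gives $\phi'(-L)=\mu_-\phi(-L)+O(\epsilon e^{-L})$. On $[0,L]$, the terms $(g(p)+d)\psi$, $\zeta$ and $\zeta'$ are $O(\ell^Ce^{-\ell})$. Therefore
\[
(\partial-\mu_-)(\psi'-\mu_+\psi)=O(\ell^Ce^{-\ell}).
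\]
The values $\psi(0)$ and $\psi'(0)$ obey the same bound, so integrating forward gives $\psi'(L)=\mu_+\psi(L)+O(\epsilon e^{-L})$. Now use $\rho d^3\phi(-L)=-\psi(L)$.
\end{proof}

\subsection{Interaction Between Consecutive Fronts}
For $\lambda\in\Omega$, define $\phi_\lambda$ and $\psi_\lambda$ by
\[
(\cP-\lambda)\phi_\lambda=0=(\cQ-\lambda)\psi_\lambda,\qquad\phi_\lambda(L)=\psi_\lambda(-L)=1,\qquad\phi_\lambda(-L)=\psi_\lambda(L)=0.
\]
Put
\[
G(\lambda)=\phi_\lambda'(L)-\psi_\lambda'(-L),\qquad B(\lambda)=\int_{-L}^Le^{s(z+L)}g'(p)\,\zeta\,\phi_\lambda\psi_\lambda\,dz.
\]
For $y\in\mathbb C^3$, let $E^*(\lambda,\rho)y=\cJ_1\Phi$, where $\Phi$ solves $(\cL_*-\lambda)\Phi=0$, $\cJ_0\Phi=0$, $\cT\Phi=y$. The $3\times3$ matrix $E^*$ is analytic and polynomially bounded. We claim that
\begin{equation}
E^*=\begin{bmatrix}(\nu_+-\nu_-)(1-\rho e^{-\ell\nu_+})&0&0\\ *&G-\rho B&*\\0&0&\mu_+-\mu_-\end{bmatrix}+O(\epsilon).
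\label{eq:Estar}
\end{equation}
The first row follows from
\[
n=(y_1+O(\epsilon))\,e^{\nu_+(z-L)}+\big(y_1(\rho^{-1}-e^{-\ell\nu_+})+O(\epsilon)\big)e^{\nu_-(z+L)}.
\]
The third row is Lemma~\ref{lem:wake}. For the middle entry take $y=(0,1,0)$. Then $n=0$, $\phi=e^{-L}\phi_\lambda$ and $\psi=e^{-L}(\rho^{-1}\psi_\lambda+\tilde\psi)$, where $(\cQ-\lambda)\tilde\psi=-g'(p)\zeta\phi_\lambda$ and $\tilde\psi(\pm L)=0$. Green's identity with the weight $e^{s(z+L)}$ gives $\tilde\psi'(-L)=B(\lambda)$. So the middle entry is exactly $G-\rho B$. In particular, $G$ and $B$ are analytic and polynomially bounded on $\Omega$.

\begin{lemma}\label{lem:GB}
We have $B(0)\asymp\ell^{-2}$, $G(0)=B(0)+O(\epsilon)$, $G'(0)\ge\delta\ell$ and $B'(0)\le0$. For $\re\lambda\ge0$ and $|\lambda|\le K$,
\begin{equation}
|B(\lambda)|\le B(0),\qquad\re G(\lambda)-G(0)\ge\delta(\re\lambda+|\lambda|^2),\qquad\re\nu_+(\lambda)\ge\delta(\re\lambda+|\lambda|^2).
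\label{eq:GB}
\end{equation}
\end{lemma}

\begin{proof}
Reduction of order gives
\[
\phi_0(z)=\frac{p'(z)}{p'(L)}\,\frac{\int_{-L}^ze^{-st}p'^{-2}dt}{\int_{-L}^Le^{-st}p'^{-2}dt},\qquad
\psi_0(z)=\frac{\zeta(z)}{\zeta(-L)}\,\frac{\int_z^Le^{-st}\zeta^{-2}dt}{\int_{-L}^Le^{-st}\zeta^{-2}dt}.
\]
By Lemma~\ref{lem:front}, the two quotients of integrals lie in $[0,1]$. They are $\asymp1$ for $z\ge1-L$ and for $z\le L-1$, respectively. Since $g'>0$,
\[
B(0)\asymp\frac{e^{2\ell}}{\ell^2}\int_{-L}^Le^{sz}|p'|\zeta^2\,dz\asymp\ell^{-2}.
\]
The vector $(0,p',\zeta')$ is annihilated by $\cL_*$. For $\rho=1$ it has $\cJ_0,\cJ_1=O(\epsilon)$ and $\cT=(0,e^Lp'(L),O(\epsilon))$, where $e^L|p'(L)|\asymp\ell$. By Lemma~\ref{lem:dir}, $G(0)-B(0)=E^*_{22}(0,1)=O(\epsilon)$.

Let $\xi=\phi_\lambda/\phi_0$ and $m=e^{s(z-L)}\phi_0^2$. Then $\xi$ is continuously differentiable up to $z=-L$, where $m$ vanishes, and $(m\xi')'=\lambda m\xi$. Hence
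\begin{equation}
m\bar\xi\xi'(z)=\int_{-L}^zm\left(|\xi'|^2+\lambda|\xi|^2\right).
\label{eq:energy}
\end{equation}
For $\re\lambda\ge0$ this shows that $|\xi|$ is nondecreasing, so $|\phi_\lambda|\le\phi_0$. At $z=L$ the left side of \eqref{eq:energy} equals $\phi_\lambda'(L)-\phi_0'(L)$. The same argument, started from the other endpoint, shows that $|\psi_\lambda|\le\psi_0$ and $\re(\psi_0'(-L)-\psi_\lambda'(-L))\ge0$. Thus $|B(\lambda)|\le B(0)$, which implies $B'(0)\le0$, and
\[
\re G(\lambda)-G(0)\ge\int_{-L}^Lm\left(|\xi'|^2+\re\lambda\,|\xi|^2\right).
\]
On $[0,L]$ we have $m\asymp(1+z)^2/L^2$. Letting $\lambda\downarrow0$ gives $G'(0)\ge\int m\ge\delta\ell$.

Next let $I=\int_{L-1}^L|\xi'|^2$, and note that $m\asymp1$ on $[L-1,L]$. If $I\ge\frac14$, the bound for $\re G$ holds because $|\lambda|\le K$. Otherwise $|\xi-1|\le\frac12$ on $[L-1,L]$. Testing $(m\xi')'=\lambda m\xi$ against a fixed nonnegative bump function on this interval gives $|\lambda|^2\le CI$, and the bound holds again.

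Finally, write $\nu_+=\nu_1+i\nu_2$. Then $\nu_1\ge0$, $\nu_1(\nu_1+s)=\re\lambda+\nu_2^2$ and $\im\lambda=\nu_2(2\nu_1+s)$. These give the last inequality.
\end{proof}

\section{Stable Waves in a Finite Population}
We now prove Theorem~\ref{thm:fin}.

\subsection{Traveling Wave Solutions}
Take $\rho=1$. We look for $W=W^0+\Phi$, $\tilde s=s+\sigma$ and $\gamma$ that solve \eqref{eq:W} on the cell, with $\tilde\cJ_0W=\tilde\cJ_1W=0$. To fix the scale and the position, we require that the first two components $\cT_1\Phi$ and $\cT_2\Phi$ of $\cT\Phi$ vanish. By Lemma~\ref{lem:approx}, the residual at $(\Phi,\gamma,\sigma)=0$ is $O(\epsilon)$. The derivative there is within $O(\epsilon)$ of
\begin{equation}
(\Phi,\gamma,\sigma)\mapsto\big(\cL_*\Phi+(\gamma,\sigma p',\sigma\zeta'),\;\cJ_0\Phi,\;\cJ_1\Phi,\;\cT_1\Phi,\;\cT_2\Phi\big).
\label{eq:border}
\end{equation}
By Lemma~\ref{lem:dir}, inverting \eqref{eq:border} reduces to inverting the polynomially bounded matrix $(\gamma,\sigma,y_3)\mapsto\cJ_1\Phi$, where
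\[
\cL_*\Phi=-(\gamma,\sigma p',\sigma\zeta'),\qquad\cJ_0\Phi=0,\qquad\cT\Phi=(0,0,y_3).
\]
Integrating $n''+sn'=-\gamma$ shows that the first row is $(-\ell,0,0)$. By Lemma~\ref{lem:wake}, the third row is $(0,0,\mu+\hat\mu)+O(\epsilon)$.

For the middle entry take $(\gamma,\sigma,y_3)=(0,1,0)$. Then $n=0$, all boundary values vanish, and
\[
\cP\phi=|p'|,\qquad\cQ\psi=|\zeta'|-g'(p)\zeta\phi.
\]
The maximum principle gives $\phi\le0$ and then $\psi\le0$, so $\psi'(-L)\le0$. By Green's identity, the entry is therefore at least
\[
e^L\phi'(L)=e^L\int_{-L}^Le^{s(z-L)}\phi_0|p'|\,dz\ge\delta.
\]
So the determinant is bounded away from zero, and \eqref{eq:border} has a polynomially bounded inverse.

Since $F_i=W_iP_i(W)$ and $\omega_i\le1$, the second derivative of the nonlinear map is polynomially bounded for $\|\Phi\|_2\le\frac1{10}$. The contraction mapping theorem now gives a real solution with
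\begin{equation}
\|\Phi\|_2+|\gamma|+|\sigma|=O(\epsilon).
\label{eq:small}
\end{equation}
Extend $W$ to the line by $W(z+\ell)=d\Pi W(z)$.

To prove positivity, fix a large constant $z_0$. By \eqref{eq:small} and Lemma~\ref{lem:front}, we have $W_2>0$ on the cell, $W_1>0$ on $[-z_0,L]$ and $W_3>0$ on $[-L,z_0]$. Up to the symmetry, it remains to consider $W_3$ on $[z_0,\ell-z_0]$. There $P_3(W)$ is close to $-d$. So $W_3$ solves a linear equation with negative zeroth order coefficient and has positive values at both ends. By the strong maximum principle, $W_3>0$.

Thus $V=e^{-\kappa z}W$ is a wave. For $z_0$ large, its second proportion exceeds $\frac9{10}$ on $[z_0-\ell,-z_0]$. The three translates of this interval nearly fill a period, so the minimal period is $3\ell$. The formulas in part (a) follow from \eqref{eq:cG} after undoing the scaling.

\subsection{Stability}\label{sec:stab}
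The linearization $\partial^2+c\partial+\Gamma+F'(V)$ has coefficients bounded independently of $\ell$, because $F'$ is bounded on the positive cone. For a $\theta$-eigenfunction normalized in $L^2(0,3\ell)$, integration by parts gives
\[
\re\lambda\le C-\|\Psi'\|_{L^2}^2,\qquad|\im\lambda|\le C+C\|\Psi'\|_{L^2}.
\]
So all spectrum with $\re\lambda\ge0$ lies in a disc $|\lambda|\le K$, where $K$ depends only on $d$. This fixes $K$.

The linearization commutes with $\Psi\mapsto\Pi^{-1}\Psi(\cdot+\ell)$, whose cube is translation by one wavelength. Hence the $\theta$-eigenvalue problem is the direct sum of three problems, with $\Psi(z+\ell)=\rho\Pi\Psi(z)$ and $\rho^3=e^{i\theta}$. In terms of $\Phi=e^{\kappa z}\Psi$, each of them is $\cL\Phi=\lambda\Phi$ on the cell with conditions \eqref{eq:BC}, where
\[
\cL=\partial^2+\tilde s\partial+\gamma+F'(W)=\cL_*+O(\epsilon).
\]
By Lemmas~\ref{lem:approx} and~\ref{lem:dir}, $(\cL-\lambda,\tilde\cJ_0,\cT)$ is invertible for $\lambda\in\Omega$ and $\frac12\le|\rho|\le2$. Define $E(\lambda,\rho)$ as we defined $E^*$, using $\cL$ and $\tilde\cJ_r$. Then $E=E^*+O(\epsilon)$ is analytic, and it is real for real arguments.

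Composing $(\cL-\lambda,\tilde\cJ_0,\tilde\cJ_1)$ with the inverse of $(\cL-\lambda,\tilde\cJ_0,\cT)$ gives a block triangular operator whose diagonal blocks are the identity and $E$. So the eigenvalues in $\Omega$ are the zeros of $\det E(\cdot,\rho)$, and algebraic multiplicity equals order of vanishing. Put $\hat G=G-G(0)+B(0)$. By \eqref{eq:Estar} and Lemma~\ref{lem:GB},
\begin{equation}
\Delta(\lambda,\rho):=\frac{\det E}{(\nu_+-\nu_-)(\mu_+-\mu_-)}=\big(1-\rho e^{-\ell\nu_+(\lambda)}\big)\big(\hat G(\lambda)-\rho B(\lambda)\big)+O(\epsilon).
\label{eq:Delta}
\end{equation}
The first factor describes perturbations of the population size, and the second describes displacements of the fronts. The functions $W$ and $W'$ are independent eigenfunctions at $(\lambda,\rho)=(0,1)$. Thus $E(0,1)$ has rank at most one, and
\begin{equation}
\Delta\text{ and its gradient vanish at }(0,1).
\label{eq:double}
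\end{equation}

\medskip\noindent\textit{Step 1: critical spectrum is exponentially small.}
Suppose $\Delta(\lambda,\rho)=0$ with $\re\lambda\ge0$, $|\lambda|\le K$ and $|\rho|=1$. By \eqref{eq:GB}, each factor in \eqref{eq:Delta} has modulus at least $\delta|\lambda|^2$. So $\lambda=O(\epsilon)$. Cauchy's estimate on the disc $|\lambda|\le\ell^{-3}$ then gives $B(0)(1-\rho)^2=O(\epsilon)$. Hence $\rho=1+O(\epsilon)$.

\medskip\noindent\textit{Step 2: the zeros near $(0,1)$.}
The error in \eqref{eq:Delta} could still create a very weak instability. We exclude this using \eqref{eq:double}. Write $\rho=e^\chi$, and put
\[
\chi_1(\lambda)=\ell\nu_+(\lambda),\qquad\chi_2(\lambda)=\log\frac{\hat G(\lambda)}{B(\lambda)}.
\]
Let $r=\ell^{-C_1}$ with $C_1$ large. By Cauchy's estimate, $\chi_1$ and $\chi_2$ are analytic and small for $|\lambda|\le r$, and both vanish at $0$. For $|\lambda|,|\chi|\le r$, the product in \eqref{eq:Delta} equals $(\chi-\chi_1)(\chi-\chi_2)Z$. Here $Z$ is analytic, real for real arguments, and $|Z|\asymp\ell^{-2}$. Thus
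\[
\Delta/Z=(\chi-\chi_1)(\chi-\chi_2)+e(\lambda,\chi),\qquad e=O(\epsilon).
\]
By \eqref{eq:double}, $e$ vanishes to second order at the origin. The Schwarz lemma improves the bound to
\[
|e(\lambda,\chi)|\le C\epsilon\,(|\lambda|+|\chi|)^2.
\]

Let $t_j(\lambda)=\chi_j(\lambda)/\lambda$. By Lemma~\ref{lem:GB},
\[
t_1(0)=\frac\ell s,\qquad t_2(0)=\frac{G'(0)-B'(0)}{B(0)}\ge\delta\ell^3.
\]
Choose $\Theta=\ell^{C_2}$ and then $r'=\ell^{-C_3}\le r/\Theta$ so that, for $|\lambda|\le r'$, we have $|t_j|\le\Theta/4$ and $|t_j(\lambda)-t_j(0)|\le1$. In particular $|t_1-t_2|\ge\ell$ there.

If $\Theta|\lambda|\le|\chi|\le r$ and $\chi\ne0$, then $|(\chi-\chi_1)(\chi-\chi_2)|\ge|\chi|^2/2>|e|$, so $\Delta\ne0$. In particular, $\lambda=0$ forces $\chi=0$. In the remaining region write $\chi=t\lambda$ with $|t|\le\Theta$. For $\lambda\neq0$ the equation $\Delta=0$ becomes
\[
(t-t_1(\lambda))(t-t_2(\lambda))+\lambda^{-2}e(\lambda,t\lambda)=0.
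\]
The last term extends analytically to $\lambda=0$ and is $O(\epsilon)$. By Rouch\'e's theorem there are exactly two roots, $t=t_j(\lambda)+e_j(\lambda)$ with $e_j=O(\epsilon)$. They are simple, so each $e_j$ is analytic and is real for real $\lambda$. By Cauchy's estimate, for $|\lambda|\le r'/2$ the zeros of $\Delta$ are
\[
\chi=\tilde\chi_j(\lambda)=\chi_j(\lambda)+e_j(0)\lambda+O(\epsilon|\lambda|^2),\qquad e_j(0)\in\mathbb R,\quad e_j(0)=O(\epsilon).
\]

\medskip\noindent\textit{Step 3: conclusion.}
Let $\re\lambda\ge0$ and $|\lambda|\le r'/2$. By \eqref{eq:GB}, $\re\chi_j\ge\delta(\re\lambda+|\lambda|^2)$ for $j=1,2$. Because $e_j(0)$ is real, the error terms change the real part by only $O(\epsilon)(\re\lambda+|\lambda|^2)$. Hence
\begin{equation}
\re\tilde\chi_j(\lambda)\ge\tfrac\delta2(\re\lambda+|\lambda|^2).
\label{eq:final}
\end{equation}
Since $|\rho|=1$ means $\re\chi=0$, Steps 1 and 2 show that $(0,1)$ is the only zero of $\Delta$ with $\re\lambda\ge0$ and $|\rho|=1$. Setting $\chi=0$ gives $\Delta/Z=\lambda^2(t_1t_2+O(\epsilon))$, so the algebraic multiplicity is exactly two.

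Finally, $\tilde\chi_j=\tau_j\lambda-\eta_j\lambda^2+O(\lambda^3)$ has real coefficients and $\tau_j>0$. Taking $\lambda$ imaginary in \eqref{eq:final} shows that $\eta_j>0$. Solving $\tilde\chi_j(\lambda)=i\theta/3$ gives
\[
\lambda_j(\theta)=\frac{i\theta}{3\tau_j}-\frac{\eta_j\theta^2}{9\tau_j^3}+O(\theta^3).
\]
This proves part (b).

For part (c) we use the principle of linearized stability for a manifold of equilibria \cite[Theorem 2.1]{PSZ09}. It concerns an equilibrium of a parabolic equation that lies on a smooth manifold of equilibria. Assume that the tangent space is the kernel of the linearization, that zero is a semisimple eigenvalue, and that the rest of the spectrum lies in the open left half-plane. Then the equilibrium is Lyapunov stable, and nearby solutions converge exponentially to a nearby equilibrium. On the circle of length $N\Lambda$, part (b) verifies these hypotheses for the manifold $\{mV(\cdot+x_0)\}$. This completes the proof of Theorem~\ref{thm:fin}.\qed

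\section{Unstable Waves in an Infinite Population}
We now prove Theorem~\ref{thm:inf}. Assume $-1\le a<0$, and put $\beta=(2+a)/|a|\ge1$. The notation of the previous two sections is no longer needed.

\subsection{Traveling Wave Solutions}\label{sec:infwaves}
Let $J=R'(\bu)$ be the Jacobian of $R$, acting on the plane $\sum v_i=0$:
\[
(Jv)_i=w_iv_i+u_i(v_{i+1}-v_{i-1}).
\]
On the simplex, direct calculation gives
\[
(JR)_i=u_i(|\bu|^2-u_i),\qquad\be_i^T\bA\bu-\bu^T\bA\bu=-\tfrac{2+a}2w_i+\tfrac a2(|\bu|^2-u_i).
\]
Replace $t$ by $|a|t/2$ and $x$ by $x\sqrt{|a|/(2D)}$. Then \eqref{eq:inf} becomes $\bu_t=\bu_{xx}-JR-\beta R$. In the frame $z=x-\beta t$ it factors as
\begin{equation}
\bu_t=(\partial_z+J+\beta)\big(\bu_z-R(\bu)\big).
\label{eq:factor}
\end{equation}
So every orbit $\bu^H$ is an equilibrium in this frame, which proves that \eqref{eq:hopf} is a solution.

We will need that $T'(H)<0$. Write $u_j=\frac13(1+2\varrho\cos(\alpha+2\pi j/3))$, where $\varrho<1$ inside the simplex. Then
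\[
\mathcal E:=\frac{1-27H}{3}=\varrho^2\Big(1-\frac{2X}{3}\Big),\qquad X=\varrho\cos3\alpha.
\]
The flow of $R$ is Hamiltonian for the area form, with Hamiltonian a multiple of $\mathcal E$, and its frequency at the center is $1/\sqrt3$. Hence $|\alpha'|=(1-X)/\sqrt3$. On an orbit, $X$ is determined by $Y=\sqrt{\mathcal E}\cos3\alpha$ through $Y=X\sqrt{1-2X/3}$. So
\[
T=\sqrt3\int_0^{2\pi}S\big(\sqrt{\mathcal E}\cos3\alpha\big)\,d\alpha,\qquad S(Y)=\frac1{1-X},\qquad S'(Y)=\frac{\sqrt{1-2X/3}}{(1-X)^3}.
\]
The last expression increases with $X$, so $S$ is strictly convex. Differentiating under the integral gives $dT/d\mathcal E>0$, that is, $T'(H)<0$. The period increases from $2\pi\sqrt3$ at the center to infinity at the boundary, where the orbits approach the three saddles.

\subsection{Instability at Every Amplitude}
Fix $H$, and evaluate $R$ and $J$ along $\bu=\bu^H(z)$. We first note that
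\begin{equation}
v'+(J+\beta)v=0
\label{eq:contr}
\end{equation}
is exponentially contracting in the maximum norm. Indeed, if $v$ is real and $|v_i|$ is the largest component, then $|v_{i+1}-v_{i-1}|\le|v_i|$. Therefore
\[
|v_i|'\le(-\beta+|w_i|+u_i)|v_i|\le-2\big(\min\nolimits_ju_j\big)|v_i|.
\]
It follows that
\begin{equation}
v'+(J+\beta)v=2R
\label{eq:v}
\end{equation}
has a unique $T$-periodic solution $v$, and that it attracts all other solutions. The instability is determined by the sign of one integral.

\begin{lemma}\label{lem:sign}
The periodic solution satisfies $\displaystyle\cI:=\int_0^T\sum_i\frac{v_i}{u_i}\,dz<0$.
\end{lemma}

\begin{proof}
Put $y_i=v_i/u_i$, $r_i=1-y_i$ and $q_i=v_{i-1}-v_{i+1}$. For any solution of \eqref{eq:v},
\begin{align}
r_i'&=\beta y_i-2w_ir_i-q_i,\label{eq:r}\\
q_1'&=-(\beta-u_2+u_3)q_1+(3u_1-2)v_1+2u_1(1-u_1)-4u_2u_3,\notag
\end{align}
and cyclically for $q_2,q_3$.

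We claim that the region where all $r_i>0$ and all $q_i<1$ is forward invariant. Consider a point of its closure with $q_1=1$. There $v_1\le u_1$ and $v_1=1-2v_3\ge1-2u_3$. Also $\beta-u_2+u_3\ge u_1+2u_3$. If $u_1\ge\frac23$, the upper bound on $v_1$ gives
\[
q_1'\le-u_1(1-u_1)-2u_3-4u_2u_3<0.
\]
If $u_1\le\frac23$, the lower bound on $v_1$ gives
\[
q_1'\le-2u_2(1-u_1)-4u_1u_3-4u_2u_3<0.
\]
At a point with $r_i=0$ and $q_i<1$, we have $r_i'=\beta-q_i>0$. This proves the claim. The region contains $v=0$, so the periodic solution lies in its closure. The strict inequalities just obtained show that it cannot touch the boundary.

Divide \eqref{eq:r} by $r_i$ and integrate over a period. The terms $r_i'/r_i$ and $w_i=u_i'/u_i$ drop out. Sum over $i$, and use $1/r_i=1+y_i/r_i$ and $\sum q_i=0$. Since $\beta\ge1$,
\[
-\beta\cI=\int_0^T\sum_i\frac{y_i(\beta y_i-q_i)}{r_i}\,dz\ge\int_0^T\sum_iS_i\,dz,\qquad S_i=\frac{y_i(y_i-q_i)}{r_i}=\frac{v_i^2/u_i-v_iq_i}{u_i-v_i}.
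\]
It remains to show that $\sum S_i>0$ wherever $v\ne0$.

Relabel cyclically so that $|v_1|$ is largest at the point in question. Then $v=\pm(A+B,-A,-B)$ with $A,B\ge0$, and $|q_3|=2A+B>0$. The numerators of $S_1$ and $S_2$ are
\[
\frac{(A+B)^2}{u_1}-A^2+B^2\ge0,\qquad\frac{A^2}{u_2}+A^2+2AB\ge0.
\]
The denominators $u_i-v_i$ are positive and sum to $1$. By the Cauchy--Schwarz inequality,
\[
S_1+S_2\ge\frac{(A+B)^2}{u_1}+\frac{A^2}{u_2}\ge\frac{(2A+B)^2}{u_1+u_2}>q_3^2.
\]
On the other hand, because $r_3>0$ and $q_3<1$,
\[
S_3=r_3+\frac{1-q_3}{r_3}-2+q_3\ge-\big(1-\sqrt{1-q_3}\big)^2\ge-q_3^2.
\]
So $\sum S_i>0$. Since $v$ is not identically zero, $\cI<0$.
\end{proof}

By \eqref{eq:factor}, the eigenvalue problem is
\[
\xi'-J\xi=\Psi,\qquad\Psi'+(J+\beta)\Psi=\lambda\xi.
\]
Let $\eta=\sum\xi_i/u_i$, the variation of $\log H$ along $\xi$. Since $H$ is conserved by $R$, we have $\eta'=\sum\Psi_i/u_i$. Differentiating $\bu^H(T(H))=\bu^H(0)$ with respect to $H$ shows that the period map of $\xi'=J\xi$ is
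\begin{equation}
\xi(0)\mapsto\xi(0)-HT'(H)\,\eta(0)\,R(\bu(0)).
\label{eq:mono}
\end{equation}

Take $\theta=0$ and $\lambda=0$. Then $\Psi=0$, because \eqref{eq:contr} is contracting. By \eqref{eq:mono} and $T'\ne0$, the kernel is spanned by $R$. A generalized eigenvector would have $\Psi=v/2$, and then $0=\int_0^T\eta'=\cI/2$, contrary to Lemma~\ref{lem:sign}. So zero is algebraically simple.

It therefore continues to an analytic curve of $\theta$-eigenvalues $\lambda(\theta)$, with $\xi=R+O(\theta)$ on $[0,T]$. In particular $\eta(0)=O(\theta)$ and $\Psi=\lambda(v/2+O(\theta))$. Integrating the equations for $\eta$ and $\xi$ over a period gives
\begin{align*}
(e^{i\theta}-1)\,\eta(0)&=\lambda\big(\cI/2+O(\theta)\big),\\
(e^{i\theta}-1)\,\xi(0)&=-HT'(H)\,\eta(0)\,R(\bu(0))+O(\lambda).
\end{align*}
The first equation shows that $\lambda=O(\theta^2)$. The second then gives $\eta(0)=-i\theta/(HT'(H))+O(\theta^2)$. Substituting back,
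\[
\lambda(\theta)=\frac{2\theta^2}{H\,T'(H)\,\cI}+O(\theta^3).
\]
Both $T'(H)$ and $\cI$ are negative, so the coefficient is positive.

For large $N$, the choice $\theta=2\pi/N$ gives an eigenvalue with positive real part on the circle of length $N\Lambda$. By the unstable manifold theorem \cite{H81}, there is a nonstationary solution of \eqref{eq:factor} that converges to the wave as $t\to-\infty$. At time $0$ it is at a positive distance from the compact set of translates of the wave. So the wave is orbitally unstable. This completes the proof of Theorem~\ref{thm:inf}.\qed

\section{Conclusion}
For RPS with $-1<a<-\frac23$, we have shown that the finite population spatial replicator has stable traveling waves of every sufficiently large wavelength. The waves of the same wavelengths on the Hopf branch of the infinite population model are unstable on long circles. The decline of the population therefore does not by itself destroy a wave.

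The two-species fronts suggest a reason for the difference. In a finite population the front obeys the Fisher--KPP condition $f(p)\le f'(0)p$, so it is pulled by its leading edge. That edge is cut off by the front ahead, and a front that falls behind gains room and speeds up. In an infinite population the reaction term on an edge of the simplex is $p(1-p)(1+a+|a|p)$. For $-1<a<-\frac23$ its slowest front is pushed \cite{HR75}, and this restoring mechanism is absent.

Several questions remain open. Our proof gives no numerical value for $\Lambda_0$. On the circle $[-\pi,\pi]$ with $a=-\frac45$ it yields stable finite population waves for all small $D$, but it does not decide the value $D=\frac1{12}$ simulated in \cite{GMD21}. Theorem~\ref{thm:inf} does cover that value, but it does not decide stability on a circle holding only one wavelength. We have not treated the finite population model for $a\ge-\frac23$, where \eqref{eq:mu} fails, or nonlinear stability on the whole line.

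\appendix
\section{Relation to Other Work on Long Waves}\label{sec:app}
The closest results concern the May--Leonard model. Postlethwaite and Rucklidge \cite{PR17,PR19} use a Poincar\'e map and numerical continuation to describe how long waves bifurcate from a heteroclinic cycle. Our finite population waves correspond to their Belyakov--Devaney case, in which the leading edge of a front oscillates slowly in space. The boundary they find between that case and the resonant case, where a loss costs three times what a win pays, is our $d=3$. Stability in that model was computed numerically in \cite{HOPR21}. The May--Leonard model has no scaling symmetry, so its waves lack the second neutral mode that appears in \eqref{eq:Delta}. We do not prove stability for that model.

The stability theory of Sandstede and Scheel \cite{SS01} for waves of large period assumes that the limiting rest state is stable; Yang and Zumbrun \cite{YZ18} study how the spectrum converges without this assumption. Here all three rest states are unstable. That unstable fronts can be glued into a stable object was shown for pulses in \cite{SS00}. Avery, Carter, de Rijk and Scheel \cite{ACRS26} prove stability of phase waves in the FitzHugh--Nagumo system by singular perturbation methods.

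The sinusoidal leading edge and the speed correction $\pi^2/\ell^2$ in Lemma~\ref{lem:front} are those of Brunet and Derrida \cite{BD97} for a front with a cutoff. Here the cutoff is supplied by the preceding front. The reduction of a two-species front to one equation through a combination that solves the heat equation is familiar from autocatalytic reactions \cite{BN91}.

\end{document}
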